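\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\vs}{\varsigma}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{An Inexact Oracle Can Outperform an Exact One in Learning Two-Stage Beamformers for Large Rician IRS Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model-free tuning of a passive intelligent reflecting surface (IRS) is known to approach a stationary point of the two-stage sumrate problem, up to an error that decreases with the accuracy of the precoding oracle. We determine which sumrate is learned, and show that accuracy can be harmful. Our model has fixed numbers $K\ge M\ge2$ of statistically identical users and transmit antennas, $S\to\infty$ ideal reflecting elements, a static isotropic transmitter--IRS link, and uncorrelated Rician IRS--user links with Gaussian static components. The algorithm is the zeroth-order method iZoSGA, with a small Gaussian initialization and a step size $S^{-\zeta}$ from an explicit range. With channel inversion as its oracle, iZoSGA comes within $o(1)$ of the \emph{globally} optimal sumrate after $S^{1+2\zeta}$ coherence blocks, for transmit powers of order $S^{-1-\gamma}$, $-1\le\gamma<1$. Any three-probe method needs order $S$ blocks. When $0<\gamma<1$, so that the links are below the noise until the surface is tuned, the same algorithm with a globally or locally optimal oracle locks onto one user. It then attains at most a fraction $1/M+o(1)$ of the optimum for $\exp(S^{\Omega(1)})$ blocks. An oracle with error $\varepsilon$ does no better during the first $S^{-3}\varepsilon^{-2}$ of these blocks. The statements on iZoSGA hold with probability tending to one.
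\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{ passive} intelligent reflecting surface (IRS) cannot sense its channels and is costly to reconfigure. It is therefore natural to hold its configuration fixed over many coherence blocks, while the transmitter adapts its precoder in each block. The resulting design problem is a two-stage stochastic program, and both stages are nonconvex.

Model-based methods treat this program by successive convex approximation \cite{zhao}. The model-free method ZoSGA \cite{zosga} uses three effective channel estimates per block and an oracle that returns an optimal precoder. Pougkakiotis, Hashmi and Kalogerias \cite{src} allowed this oracle to be inexact. Their algorithm, iZoSGA, reaches stationarity up to $\mathcal O(\sqrt{\bar\varepsilon})$, where $\bar\varepsilon$ is the average distance from the oracle's output to the optimal precoders. Later work covers nonsmooth value functions \cite{pk} and local second-stage solutions over finitely many scenarios \cite{lou}.

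These guarantees concern stationarity, as does the recent analysis of gradient-based blind beamforming in \cite{lai}. They do not say how much of the optimal sumrate is learned. Moreover, in \cite{src,pk} oracle error appears only as a cost. The experiments in \cite{src} suggest a richer picture. There, a tuned surface makes up for a truncated WMMSE solver \cite{wmmse}, and the authors propose to train with an expensive oracle and deploy a cheap one.

\textit{In this work}, we find the sumrate that iZoSGA learns on a large surface, in the symmetric Rician model of Assumption~\ref{ass}. There are $S$ elements, $M\ge2$ antennas and $K\ge M$ users. The power $P$ is of order $S^{-1-\gamma}$ with $-1\le\gamma<1$. The initialization is small and Gaussian, and the step size is $S^{-\zeta}$ with $0<\zeta<1-\max\{\gamma,0\}$.
\begin{itemize}
\item The optimal sumrate is $M\log(\kappa^2PS^2/M)+o(1)$ for an explicit $\kappa$ (Theorem~\ref{th:value}).
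\item With channel inversion \cite{peel} as the oracle, iZoSGA attains this value up to $o(1)$ after $S^{1+2\zeta}$ blocks (Theorem~\ref{th:global}). No iterative precoder is needed in training or in deployment. Order $S$ blocks are necessary (Remark~\ref{rem:lower}).
\item If $\gamma>0$, every oracle that returns a global or local maximizer makes iZoSGA lose all streams but one, for a stretched-exponential time (Theorem~\ref{th:collapse}). For an oracle with error $\varepsilon$, the same holds until that time or block $S^{-3}\varepsilon^{-2}$, whichever comes first.
\end{itemize}
Thus, for $0<\gamma<1$, training and deploying the cheap oracle beats training and deploying the exact one by an asymptotic factor of at least $M$. This is the regime of coverage extension, where the signal-to-noise ratio (SNR) is about $S^{-\gamma}$ before tuning and $S^{1-\gamma}$ after it.

The reason is that an accurate oracle gives no power to weak users. Their channels then drop out of the gradient, so the surface never strengthens them. Channel inversion spends power on the weakest direction of the channel, and the gradient makes that direction grow.

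Several ingredients are known. The $S^2$ power gain of a single link is due to \cite{wuzhang}, and it can be attained without channel estimation \cite{ren}. The use of a surface to improve rank or orthogonalize users appears in \cite{ozdogan,alegria,nearfield}. Water-filling selects one stream at low SNR \cite{telatar}, and softening hard assignments to avoid poor optima is the idea of deterministic annealing \cite{rose}. Our proofs use the Moreau envelope argument of \cite{dd}, a determinant--trace comparison in the spirit of \cite{lewis}, and an information bound on selection bias in the spirit of \cite{russo}. To our knowledge, neither global optimality of iZoSGA nor this separation between oracles has been proved before.

Section~\ref{sec:pre} gives the model and its optimal value. Section~\ref{sec:conv} proves global convergence, Section~\ref{sec:acc} treats accurate oracles, and Section~\ref{sec:end} concludes.

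\textit{Notation:} Complex arrays form a real Euclidean space with $\ip XY=\Re\operatorname{tr}X^*Y$ and norm $\|\cdot\|$. Gradients and the term ``standard Gaussian'' refer to this structure. We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the operator and nuclear norms, $Y^\dagger$ for the pseudoinverse, and $\psi_1$ for the subexponential norm. Logarithms are natural. Positive constants $c,C$ do not depend on $S$ and may change between lines. ``W.h.p.'' means with probability tending to one as $S\to\infty$, and $\E_t$ conditions on everything before block $t$.

\section{Problem Formulation and Preliminary Results}\label{sec:pre}
\subsection{Problem Formulation}
Let $H\in\C^{K\times M}$ have rows $h_k$, and let the precoder $W\in\C^{M\times K}$ have columns $w_k$. The sumrate is
\[
F(W,H)=\sum_{k=1}^K\log\Big(1+\frac{|h_kw_k|^2}{1+\sum_{i\ne k}|h_kw_i|^2}\Big).
\]
Amplitudes and phases are tunable, so the reflection coefficients range over $\Theta=\{\theta\in\C^S:\|\theta\|_\infty\le1\}$. The two-stage problem is
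\begin{equation}\tag{2SP}
f^\star=\max_{\theta\in\Theta}f(\theta),\quad f(\theta)=\E\max_{\|W\|^2\le P}F(W,H(\theta,\omega)),
\end{equation}
where the expectation is over $\omega=(\widetilde R,D)$ and
\[
H(\theta,\omega)=(R+\sqrt\nu\,\widetilde R)\Diag(\theta)\,G+\sqrt{\nu_0}\,D .
\]
The static IRS--user component $R\in\C^{K\times S}$ has columns $r_s$. The transmitter--IRS link $G\in\C^{S\times M}$ has rows $g_s$. Neither is known to the learner.

\subsection{Assumptions}
\begin{assumption}\label{ass}
The following hold throughout, with $S\to\infty$ and $K,M,\nu,\nu_0,\kappa,P_0,\gamma,\zeta$ fixed.

\noindent\textbf{(A1)} $K\ge M\ge2$, $\nu>0$ and $\nu_0\ge0$. The entries of $R,\widetilde R,D$ are independent $\mathcal{CN}(0,1)$. The matrix $R$ is drawn once, and $\omega$ is redrawn independently in each block.

\noindent\textbf{(A2)} $G$ is deterministic, $0<\|g_s\|\le\log S$, $\|G^*G/S-I\|\le S^{-1/2}\log S$, and
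\[
\frac{\sqrt\pi}{2S}\sum_s\frac{g_s^*g_s}{\|g_s\|}\to\kappa I,\qquad\kappa>0.
\]
\textbf{(A3)} $P=P_0S^{-1-\gamma}$ with $P_0>0$ and $-1\le\gamma<1$.

\noindent\textbf{(A4)} The step size is $\eta=S^{-\zeta}$ with $0<\zeta<1-\gamma_+$, where $\gamma_+=\max\{\gamma,0\}$. The initial point is $\theta_0=\proj_\Theta(aU_{-1})$, where $a=1/\log S$ and $U_{-1}$ is an independent standard Gaussian vector.
\end{assumption}

Condition (A2) holds w.h.p.\ for an i.i.d.\ $\mathcal{CN}(0,1)$ matrix. It also holds for line-of-sight links with unit-modulus entries and orthogonal columns, with $\kappa^2=\pi/(4M)$. The case $\gamma=-1$ is that of a fixed power budget.

Let $100M\delta$ be the minimum of $\zeta$, $1-\zeta-\gamma_+$ and, if it is positive, $\gamma$. Our time horizon is
\[
T_*=\exp(S^{\delta/100}).
\]

\subsection{Technical Results}
The mean channel is $\A\theta=R\Diag(\theta)G$. The adjoint map is $(\A^*\Lambda)_s=r_s^*\Lambda g_s^*$. Put $\Sigma=\A\A^*/S$ and
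\[
\mathsf h(\Lambda)=\max_{\theta\in\Theta}\ip\Lambda{\A\theta/S}=\frac1S\sum_s|r_s^*\Lambda g_s^*|.
\]

\begin{lemma}\label{le:static}
W.h.p., $\max_s\|r_s\|\le\log S$, $\|\Sigma-I\|_{\rm op}\le S^{-1/2}\log^2S$, and, uniformly in $\Lambda$ and $\theta\in\Theta$,
\begin{equation}\label{eq:geom}
\mathsf h(\Lambda)\ge(\kappa-o(1))\|\Lambda\|_*,\quad\|\A\theta\|_*\le(\kappa+o(1))MS.
\end{equation}
\end{lemma}
\begin{proof}
The first claim is a Gaussian tail bound. We have $\E\,\Sigma\Lambda=\Lambda G^*G/S$, and each entry of $\Sigma$ has variance at most $CS^{-2}\sum_s\|g_s\|^4\le CS^{-1}\log^2S$. Chebyshev's inequality gives the second claim. For fixed $\Lambda$, it also gives
\[
\mathsf h(\Lambda)=\frac{\sqrt\pi}{2S}\sum_s\|\Lambda g_s^*\|+o(1).
\]
The function $\mathsf h$ and the displayed average are $C$-Lipschitz in $\Lambda$, so this holds uniformly on bounded sets.

With $|\Lambda|=(\Lambda^*\Lambda)^{1/2}$, we have $\|\Lambda g_s^*\|\ge g_s|\Lambda|g_s^*/\|g_s\|$. Summing and using (A2) proves the first part of \eqref{eq:geom}. If $\|\Lambda\|_{\rm op}\le1$, then $\|\Lambda g_s^*\|\le\|g_s\|$, and the trace of the limit in (A2) gives $\mathsf h(\Lambda)\le\kappa M+o(1)$. The second part follows by norm duality.
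\end{proof}

Unless stated otherwise, we now fix an $R$ with these properties.

\subsection{The Channel Inversion Oracle}
For $Y\in\C^{j\times M}$ of rank $j$, let $\vs(Y)=1/\|Y^\dagger\|$, so that $\sigma_{\min}(Y)/\sqrt j\le\vs(Y)\le\sigma_{\min}(Y)$. \emph{Channel inversion} on a fixed set of $j$ users, whose rows form $Y$, uses the precoder $\sqrt P\,\vs(Y)Y^\dagger$ and serves nobody else. Its sumrate is $j\log(1+P\vs(Y)^2)$. Let $f_{\rm CI}(\theta)$ be its expected sumrate on the first $M$ users.

\begin{theorem}\label{th:value}
Under Assumption~\ref{ass}, w.h.p.,
\[
f^\star=M\log(\kappa^2PS^2/M)+o(1).
\]
Moreover, $f_{\rm CI}(\theta)=f^\star-o(1)$ whenever all singular values of the first $M$ rows of $\A\theta$ equal $(\kappa+o(1))S$.
\end{theorem}
\begin{proof}
The sumrate is at most the capacity with cooperating receivers. By \cite{telatar}, this is the maximum of $\sum_{i\le M}\log(1+p_i\sigma_i(H)^2)$ over $p_i\ge0$ with $\sum p_i\le P$. Let $u=(PS^2)^{-1/3}\to0$. Then $1+p_i\sigma_i^2\le(p_i+uP)(\sigma_i+uS)^2$, so the AM--GM inequality gives
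\[
F\le M\log\big[(P/M+uP)(\|H\|_*/M+uS)^2\big].
\]
Since $\E\|H-\A\theta\|_*\le C\sqrt S$, Jensen's inequality and \eqref{eq:geom} give the upper bound.

For $\theta$ as in the statement, the first $M$ rows of $H$ have $\vs^2=(\kappa^2+o(1))S^2/M$ with probability $1-O(1/S)$. Hence $f_{\rm CI}(\theta)$ meets the upper bound. Such a $\theta$ exists: by \eqref{eq:geom}, the convex set $\A\Theta/S$ contains the operator-norm ball of radius $\kappa-o(1)$.
\end{proof}

Define $\ell_P(x)=2Px/(1+Px^2)$ and
\[
\lambda_P(Y)=2w\,(Y^\dagger)^*,\qquad w=\frac{P\vs(Y)^2}{1+P\vs(Y)^2}.
\]

\begin{lemma}\label{le:ci}
At the channel inversion precoder, $\nabla_HF$ equals $\lambda_P(Y)$ in the served rows and zero in the others. The function $\vs$ is $1$-Lipschitz, and
\begin{gather*}
\|\lambda_P\|=\ell_P(\vs),\qquad\ip{\nabla\vs}{\lambda_P}\ge\ell_P(\vs)/j,\\
\|\nabla^2\vs\|\le C/\vs,\qquad\|\nabla\lambda_P\|\le C\ell_P(\vs)/\vs .
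\end{gather*}
\end{lemma}
\begin{proof}
The interference at a served user vanishes to second order. Its gradient row is therefore $2(h_kw_k)w_k^*/(1+P\vs^2)$, as claimed. An unserved user has rate zero for every $H$.

If $Y=\sum_i\sigma_iu_iv_i^*$, then $\vs^{-2}=\sum_i\sigma_i^{-2}$ and
\begin{equation}\label{eq:grad}
\nabla\vs=\sum_i(\vs/\sigma_i)^3u_iv_i^* .
\end{equation}
Thus $\|\nabla\vs\|\le1$ and $\ip{\nabla\vs}{(Y^\dagger)^*}=\vs^3\sum_i\sigma_i^{-4}\ge1/(j\vs)$. Finally, with $J=I-Y^\dagger Y$,
\begin{align*}
dY^\dagger&=-Y^\dagger\,dY\,Y^\dagger+J\,dY^*(Y^\dagger)^*Y^\dagger,\\
dJ&=-Y^\dagger dY J-(Y^\dagger dY J)^*.
\end{align*}
The first two derivatives of $Y^\dagger$ are therefore $O(\vs^{-2})$ and $O(\vs^{-3})$. The chain rule gives the last two bounds.
\end{proof}

\section{Algorithm and Convergence Analysis}\label{sec:conv}
\subsection{The Zeroth-Order Iteration}
An oracle is a measurable map from $H$ to a feasible precoder $W(H)$. In block $t$, iZoSGA \cite{src} measures $H_t=H(\theta_t,\omega_t)$ and computes the partial gradient $\Lambda_t=\nabla_HF(W,H_t)$ at $W=W(H_t)$. It draws a standard Gaussian $U_t\in\C^S$ and sets
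\begin{equation}\label{eq:alg}
\begin{aligned}
\xi_t&=\frac{\ip{\Lambda_t}{H(\theta_t+\mu U_t,\omega_t)-H(\theta_t-\mu U_t,\omega_t)}}{2\mu},\\
\theta_{t+1}&=\proj_\Theta(\theta_t+\eta\,\xi_tU_t).
\end{aligned}
\end{equation}
As in \cite{src}, probes may lie outside $\Theta$. The channel is affine in $\theta$, so for every $\mu>0$ we have $\xi_t=\ip{\Lambda_t}{\A_tU_t}$, where $\A_tv=(R+\sqrt\nu\widetilde R_t)\Diag(v)G$.

\begin{theorem}\label{th:global}
Let Assumption~\ref{ass} hold, and run \eqref{eq:alg} with channel inversion on the first $M$ users. Then, w.h.p.,
\[
f(\theta_t)\ge f_{\rm CI}(\theta_t)\ge f^\star-o(1)
\]
uniformly over $S^{1+2\zeta}\le t\le T_*$.
\end{theorem}

We first treat the run after the mean channel has risen above the fading, and then show that it does so. Three standard facts are used.

\emph{Regular blocks.} Call block $t$ regular if
\[
\|H_t-\A\theta_t\|\le S^{\frac{1+\delta}2},\quad\|\A_t\|_{\rm op}\le C\sqrt S,\quad\|U_t\|\le2\sqrt S.
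\]
The entries of $H_t-\A\theta_t$ are Gaussian with variance $O(S)$, and $\|\A_t-\A\|^2_{\rm op}\le\nu\sum_s\|\tilde r_s\|^2\|g_s\|^2$. A block is thus irregular with conditional probability at most $\exp(-cS^\delta)$. W.h.p., all blocks up to $T_*$ are regular.

\emph{Sums over windows.} Let $\varrho=S^{\delta/20}$, and let adapted real variables $Z_i$ have conditional $\psi_1$-norm at most $b$. By the martingale Bernstein inequality and a union bound, except with probability $1/T_*$,
\begin{equation}\label{eq:bern}
\Big|\sum_{i=s}^{t-1}(Z_i-\E_iZ_i)\Big|\le\varrho b\sqrt{t-s}\quad\text{for all }s<t\le T_*.
\end{equation}
In that case $|Z_i|\le2\varrho b$. On any window where $\E_iZ_i\ge m>0$,
\begin{equation}\label{eq:window}
\sum_{i=s}^{t-1}Z_i\ge m(t-s)/2-\varrho^2b^2/m .
\end{equation}

\emph{Change of measure.} Suppose the conditional Kullback--Leibler (KL) divergences between two processes have expected sum $o(1)$ up to a stopping time. By the chain rule and Pinsker's inequality, the stopped processes are then $o(1)$ apart in total variation.

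\subsection{Convergence Above the Fading Level}
\begin{proposition}\label{pr:climb}
Use channel inversion on a fixed set of $j\le M$ users, and let $\bar Y_t$ be their rows of $\A\theta_t$. Start \eqref{eq:alg} at any point, possibly depending on $R$, with $\|\theta_0\|_\infty\le1/2$ and $\vs(\bar Y_0)\ge S^{1/2+\delta}$. The following hold w.h.p., uniformly in this point.

(a) $\vs(\bar Y_t)\ge S^{1/2+\delta}/2$ for all $t\le T_*$.

(b) If $j=M$, all singular values of $\bar Y_t$ equal $(\kappa+o(1))S$, uniformly over $S^{1+3\zeta/2}\le t\le T_*$.
\end{proposition}
\begin{proof}
Set $\xi_t=0$ in irregular blocks; w.h.p.\ this changes nothing. Let $\A_\circ$ denote the served rows of $\A$, and write $\vs_t=\vs(\bar Y_t)$ and $\ell_t=\ell_P(\vs_t)$.

Suppose $\vs_t\ge S^{1/2+\delta}/2$. In a regular block, Lemma~\ref{le:ci} shows that $\Lambda_t$ differs from $\lambda_P(\bar Y_t)$ by at most $C\ell_tS^{(1+\delta)/2}/\vs_t$. Since $\E\ip gUU=g$ and $\E_t\A_t=\A$,
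\begin{equation}\label{eq:mean}
\|\E_t\xi_tU_t-\A_\circ^*\lambda_P(\bar Y_t)\|\le C\sqrt S\,\ell_t\,S^{\frac{1+\delta}2}/\vs_t .
\end{equation}
The right side absorbs the truncation error. By the formula for the adjoint, each coordinate of $\E_t\xi_tU_t$ is $O(\ell_t\log^2S)$. For a unit vector $v$, the conditional $\psi_1$-norms of $\ip v{\xi_tU_t}$ and $\|\xi_tU_t\|^2$ are $O(\sqrt S\ell_t)$ and $O(S^2\ell_t^2)$, respectively.

\emph{Step 1: growth in the interior.} Suppose $\vs_s=x\in[S^{1/2+\delta},S^{1-\delta})$. Follow the run while $\vs_t\in[x/2,2x]$ and the projection is inactive. Put $b=\eta S\ell_P(x)\le2\eta S^{-2\delta}x$.

By \eqref{eq:mean} and Lemmas~\ref{le:static} and \ref{le:ci}, the linear term $\ip{\nabla\vs(\bar Y_t)}{\eta\xi_t\A_\circ U_t}$ has conditional mean at least $cb$ and $\psi_1$-norm at most $Cb$. Each increment of $\bar Y_t$ is $O(\varrho b)$, so the Taylor remainder of $\vs$ is $O(\varrho^2b^2/x)=o(b)$. By \eqref{eq:window},
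\[
\vs_t\ge x+cb(t-s)-C\varrho^2b .
\]
Since $\varrho^2b=o(x)$, the process reaches $2x$ before $x/2$. It does so within $n\le Cx/b\le CS/\eta$ blocks.

During these blocks, \eqref{eq:bern} bounds every coordinate of every partial sum of $\eta\xi_tU_t$ by
\[
C\eta\ell_P(x)\big(n\log^2S+\varrho\sqrt{Sn}\big)\le C\big(S^{-\delta}\log^2S+\varrho\sqrt\eta\big).
\]
There are $O(\log S)$ doublings, so each coordinate moves by $o(1)$ in total. The projection therefore stays inactive, and $\vs_t$ reaches $S^{1-\delta}$ within $CS^{1+\zeta}\log S$ blocks.

\emph{Step 2: a potential for the projected iteration.} Rescale to $x=\theta/\sqrt S\in\mathcal X=\Theta/\sqrt S$ and $A=\A_\circ/\sqrt S$. Define
\[
\Phi(x)=\det\big(Ax(Ax)^*\big),\quad\widehat\Phi(x)=\max_{y\in\mathcal X}\{\Phi(y)-L\|y-x\|^2\}.
\]
On the unit ball, $\Phi$ has bounded Hessian. Also $\sqrt\Phi$ is $C$-Lipschitz, since it is the norm of the vector of maximal minors. For a large constant $L$, we thus have $\|\nabla^2\Phi\|_{\rm op}\le L$ and
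\begin{equation}\label{eq:sand}
\Phi\le\widehat\Phi\le2\Phi\quad\text{on }\mathcal X.
\end{equation}
If $Y=Ax$ has rank $j$, then $\nabla\Phi(x)=2\Phi A^*(Y^\dagger)^*$. By \eqref{eq:geom} and the AM--GM inequality,
\begin{align*}
\mathcal G(x)&:=\max_{y\in\mathcal X}\ip{\nabla\Phi(x)}{y-x}=2\Phi\big(\mathsf h((Y^\dagger)^*)-j\big)\\
&\ge2j\Phi\big((\kappa-o(1))\Phi^{-1/(2j)}-1\big),
\end{align*}
where the argument of $\mathsf h$ is padded with zero rows. Moving a fraction $u$ of the way to the maximizing $y$ gives $\widehat\Phi-\Phi\ge u\mathcal G-6Lu^2$. Since $\mathcal G\le C$, it follows that $\widehat\Phi-\Phi\ge c\mathcal G^2$.

Fix a small $\beta>0$ and put $\Gamma=S^{M\delta}$. Together with \eqref{eq:sand}, these bounds show that
\begin{equation}\label{eq:gap}
\widehat\Phi\in[\Gamma^{-2}/2,\ \kappa^{2j}-\beta]\ \Longrightarrow\ \widehat\Phi-\Phi\ge c_\beta\Gamma^{-4}.
\end{equation}

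\emph{Step 3: convergence.} After Step 1, $\widehat\Phi\ge\Gamma^{-2}$. While $\widehat\Phi\ge\Gamma^{-2}/2$, we have $\vs_t\ge cS/\Gamma$, because $\|Ax\|\le2$. Hence $\ell_t\le C\Gamma/S$, and the weight $w$ in $\lambda_P(\bar Y_t)$ is at least $1/2$.

Let $\hat x_t$ attain $\widehat\Phi(x_t)$, and put $d_t=\eta\xi_tU_t/\sqrt S$ and $\alpha=\eta/S$. The projection is nonexpansive, so
\[
\widehat\Phi(x_{t+1})-\widehat\Phi(x_t)\ge Z_t:=2L\ip{\hat x_t-x_t}{d_t}-L\|d_t\|^2 .
\]
By \eqref{eq:mean}, $\E_td_t=\alpha w\nabla\Phi/\Phi+O(\alpha\Gamma^2S^{(\delta-1)/2})$. Smoothness gives $\ip{\nabla\Phi(x_t)}{\hat x_t-x_t}\ge\widehat\Phi(x_t)-\Phi(x_t)$. Therefore
\[
\E_tZ_t\ge c\alpha(\widehat\Phi-\Phi)-C\alpha\Gamma^2\big(S^{(\delta-1)/2}+\eta\big).
\]
On the interval in \eqref{eq:gap}, this is at least $m=c_\beta\alpha\Gamma^{-4}$. The $\psi_1$-norm of $Z_t$ is at most $b=C\alpha\Gamma^2$, and both $\varrho b$ and $\varrho^2b^2/m$ are $o(\Gamma^{-2})$.

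Apply \eqref{eq:window} to each stretch of time spent in that interval. We find that $\widehat\Phi$ never falls below $\Gamma^{-2}/2$, which completes the proof of (a). It also reaches $\kappa^{2j}-\beta$ within $C/m=o(S^{1+3\zeta/2})$ blocks, and then stays above $\kappa^{2j}-2\beta$ until $T_*$.

Now let $j=M$. By \eqref{eq:geom}, $\Phi\le\kappa^{2M}+o(1)$ on $\mathcal X$. Thus $L\|\hat x_t-x_t\|^2\le2\beta+o(1)$, and $\Phi(x_t)\ge\kappa^{2M}-C\sqrt\beta$. As $\beta$ is arbitrary, the singular values of $Ax_t$ have product $\kappa^M-o(1)$ and sum at most $\kappa M+o(1)$. The equality case of the AM--GM inequality proves (b).
\end{proof}

\subsection{Leaving the Fading Level}
Initially, the mean channel and the fading have the same order $a\sqrt S$. For any oracle, define
\begin{gather*}
z_t=\frac{\A\theta_t}{a\sqrt S},\quad N_t=\frac{H_t-\A\theta_t}{a\sqrt S},\quad\tilde\Lambda_t=a\sqrt S\Lambda_t,\\
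\Xi_t=\A U_t/\sqrt S,\qquad N_t'=(\A_t-\A)U_t/\sqrt S .
\end{gather*}
Note that $\tilde\Lambda_t$ is a function of $z_t+N_t$. Without the projection, \eqref{eq:alg} becomes $\theta_{t+1}=\theta_t+a\chi_tU_t$ and
\begin{equation}\label{eq:chain}
z_{t+1}=z_t+\chi_t\Xi_t,\quad\chi_t=\eta a^{-2}\ip{\tilde\Lambda_t}{\Xi_t+N'_t}.
\end{equation}
Put $V_t=\sum_{i<t}\chi_i^2$, $p=Pa^2S$ and
\[
\alpha_0=\eta a^{-2}\min\{p,1\}=S^{-\zeta-\gamma_++o(1)}.
\]

The \emph{reduced process} is this unprojected recursion, with $N_t/\sqrt\nu$ and $N_t'/\sqrt\nu$ replaced by fresh standard Gaussians. Let $\Pi$ project onto the range of $\A^*$. In the reduced process, the vectors $(I-\Pi)U_i$ are independent of all variables in \eqref{eq:chain}. Given those variables, we therefore have, for each $t$,
\begin{equation}\label{eq:rep}
\theta_t/a=\A^*\Sigma^{-1}z_t/\sqrt S+\sqrt{1+V_t}\,(I-\Pi)U',
\end{equation}
where $U'$ is standard Gaussian.

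\begin{lemma}\label{le:red}
Let $\tau$ be a stopping time of \eqref{eq:chain}. Suppose that, w.h.p.\ in the reduced process,
\[
\max\{\alpha_0\tau,\ V_\tau/\alpha_0,\ \max_{t\le\tau}\|z_t\|\}\le S^{10\delta}.
\]
Then the true and reduced processes stopped at $\tau$ are $o(1)$ apart in total variation. Moreover, w.h.p., $\|\theta_t\|_\infty\le1/2$ for all $t\le\tau$.
\end{lemma}
\begin{proof}
Work in the reduced process, and note that $n=S^{10\delta}/\alpha_0\le S$. By \eqref{eq:rep}, $\theta_t/a=\sqrt{1+V_t}\,U'+e_t$ with $e_t$ in the range of $\A^*$. W.h.p., for all $t\le\tau$, we have $\|e_t\|\le CS^{10\delta}$ and $\|U'\|_\infty\le\log^{3/4}S$. Also $\|e_t\|_\infty\le C\|e_t\|S^{-1/2}\log^2S=o(1)$. Thus $\|\theta_t\|_\infty=o(1)$, and inserting the projection changes nothing.

In the true process, given $(\theta_t,U_t)$, the rows of $[N_t,N_t']$ are independent circular Gaussians. Their covariance is $\nu B^*B/S+O(S^{-1}\log^2S)$, where
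\[
B=[\Diag(\theta_t/a)G,\ \Diag(U_t)G].
\]
In the reduced process the covariance is $2\nu I$. Along the reduced process, Bernstein's inequality, (A2) and the decomposition above show that w.h.p.\ these covariances differ by at most
\[
\Delta=CS^{10\delta}\alpha_0+S^{11\delta-1/2}
\]
for all $t<\tau$. Stop also at time $n$, or if this bound fails. Each conditional KL divergence is then $O(\Delta^2)$, and
\[
n\Delta^2\le CS^{30\delta}\alpha_0+CS^{32\delta-1}/\alpha_0\to0.\qedhere
\]
\end{proof}

\begin{lemma}\label{le:drift}
Fix $\beta>0$. Let $z\in\C^{M\times M}$ have $\vs(z)\ge\beta$, and let $N/\sqrt\nu$ be standard Gaussian. For every $p>0$,
\[
\ip{\nabla\vs(z)}{\E\lambda_p(z+N)}\ge c_\beta\min\{p,1\}/\vs(z).
\]
\end{lemma}
\begin{proof}
By unitary invariance, take $z=\Diag(\sigma_1,\dots,\sigma_M)$, and put $Y=z+N$. By \eqref{eq:grad}, the left side equals $\sum_k(\vs/\sigma_k)^3\,\E\Re\lambda_p(Y)_{kk}$.

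Condition on all rows of $Y$ except row $k$, and let $v$ be a unit row vector orthogonal to them. Then $d=Y_kv^*$ has law $\mathcal{CN}(\sigma_k\bar v_k,2\nu)$ and is independent of the remaining component of $Y_k$. Column $k$ of $Y^{-1}$ is $v^*/d$, so $\lambda_p(Y)_{kk}=2wv_kd/|d|^2$.

Changing the phase of $d$ multiplies $Y$ on the right by a unitary matrix, and so leaves $w$ unchanged. Averaging over this phase gives
\begin{equation}\label{eq:vm}
\E\Re\lambda_p(Y)_{kk}=\E\Big[\frac{2w|v_k|}{|d|}\,\mathsf m\Big(\frac{\sigma_k|v_k||d|}\nu\Big)\Big].
\end{equation}
Here $\mathsf m(u)$ is the mean of $\cos\phi$ under the density proportional to $e^{u\cos\phi}$. It is positive and increasing for $u>0$. In particular, every integrand in \eqref{eq:vm} is nonnegative.

Let $\sigma_k$ be the smallest singular value, so that $\vs(z)\le\sigma_k\le\sqrt M\vs(z)$. The event $\|N\|\le\beta/4$ has probability $c_\beta$. On it, $\|Y^{-1}z-I\|_{\rm op}\le1/3$. This implies $|v_k|\ge1/2$ and $3\sigma_k/4\le|d|\le3\sigma_k/2$. Also $w\ge c_\beta\min\{p,1\}$ there. Restricting \eqref{eq:vm} to this event proves the lemma.
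\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:global}]
Work in the reduced process. Let $y_t$ and $Y_t$ be the first $M$ rows of $z_t$ and $z_t+N_t$. The nonzero rows of $\tilde\Lambda_t$ form $\lambda_p(Y_t)$. Fix $\beta>0$ and suppose $\vs(y_0)\ge2\beta$. The limiting probability of this event tends to one as $\beta\to0$. Stop at the first time $\tau$ at which $\vs(y_t)\notin[\beta,S^{2\delta})$ or $t\ge S^{5\delta}/\alpha_0$.

We first bound second moments. If $p\le1$, then $\|\tilde\Lambda_t\|\le2p(S^{2\delta}+\|N_t\|)$. If $p>1$, then $\|\tilde\Lambda_t\|^2\le\min\{p,4\vs(Y_t)^{-2}\}$. Now $\vs(Y_t)^{-2}$ is the sum over the rows of the quantities $|d|^{-2}$ from the previous proof. Hence $\Prb(\vs(Y_t)\le u)\le Cu^2$, and $\E_t\|\tilde\Lambda_t\|^2\le C\log S$ when $p>1$. In both cases,
\begin{equation}\label{eq:second}
\E_t\big(\chi_t^2+\|z_{t+1}-z_t\|^2\big)\le C\alpha_0^2S^{4\delta}.
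\end{equation}
By Markov's inequality, w.h.p.\ both $V_\tau$ and $\sum_{t<\tau}\|z_{t+1}-z_t\|^2$ are at most $\alpha_0S^{10\delta}=o(1)$. Cauchy--Schwarz then gives $\|z_t\|\le S^{8\delta}$ for $t\le\tau$.

Expand the increments of $\vs(y_t)$ to first order. The Taylor remainders sum to $o(1)$. The martingale part is uniformly $o(1)$ w.h.p., by \eqref{eq:second} and Doob's inequality. Since $\E_t(z_{t+1}-z_t)=\eta a^{-2}\Sigma\,\E_t\tilde\Lambda_t$, Lemmas~\ref{le:static} and \ref{le:drift} yield
\[
\vs(y_t)\ge2\beta+c_\beta\alpha_0S^{-2\delta}t-o(1),\qquad t\le\tau .
\]
The process thus stops with $\vs(y_\tau)\ge S^{2\delta}$. Since $\beta$ is arbitrary, this holds w.h.p.

Lemma~\ref{le:red} transfers this conclusion to the true process. As $\tau\le S$ and $aS^{2\delta}\ge S^\delta$, Proposition~\ref{pr:climb} applies from time $\tau$. Part (b) and Theorem~\ref{th:value} finish the proof.
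\end{proof}

\begin{remark}\label{rem:lower}
The number of blocks is nearly optimal for small $\zeta$. Consider any method that makes three channel evaluations in each of $T$ blocks and returns $\theta\in\Theta$. Even if given all the fading variables, it observes $R$ only on an adaptively chosen subspace of dimension at most $3MT$. This part of $R$ has expected squared norm at most $3KMT$, and the rest remains a fresh Gaussian matrix. Averaging over $R$ as well, $\E\|H(\theta,\omega)\|^2\le CS(T+1)$. Jensen's inequality gives $\E f(\theta)\le M\log(1+CPS(T+1))$, so a bounded gap to the value in Theorem~\ref{th:value} requires $T\ge cS$.
\end{remark}

\section{The Effect of a Small Oracle Error}\label{sec:acc}
\begin{definition}
An oracle is \emph{$\varepsilon$-accurate} if there is a measurable choice $W^\star(H)$ of local maximizers of $F(\cdot,H)$ on $\{\|W\|^2\le P\}$ such that $\|W(H)-W^\star(H)\|\le\varepsilon$ for all $H$.
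\end{definition}

The exact oracle of \cite{zosga} is $0$-accurate. So is any solver that always returns a local maximizer. The error $\varepsilon$ may depend on $S$.

\begin{theorem}\label{th:collapse}
Let Assumption~\ref{ass} hold with $\gamma>0$, and run \eqref{eq:alg} with an $\varepsilon$-accurate oracle, $\varepsilon\ge0$. Then, w.h.p.,
\[
f(\theta_t)\le f^\star/M+C\quad\text{for all }t\le\min\{T_*,\ S^{-3}\varepsilon^{-2}\}.
\]
For $\varepsilon=0$, the horizon is $T_*$.
\end{theorem}

The loss is at least $(M-1)(1-\gamma)\log S-C$. Since $f$ uses optimal precoding, no choice of deployed precoder can recover it. The theorem does not conflict with the guarantee of \cite{src}, which concerns stationarity only.

\subsection{Locally Optimal Precoders}
The sumrate is a function of $HW$ whose gradient is $C$-Lipschitz and vanishes at zero. For feasible $W,W'$, the gradient $\Lambda(W)=\nabla_HF(W,H)$ therefore satisfies
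\begin{equation}\label{eq:lip}
\begin{gathered}
\|\Lambda(W)\|\le CP\|H\|,\\
\|\Lambda(W)-\Lambda(W')\|\le C\sqrt P\|H\|\|W-W'\|.
\end{gathered}
\end{equation}

\begin{lemma}\label{le:local}
Let $W$ be a local maximizer, let $h_1\ne0$, and put
\[
\varphi=\frac{\|h_1\|^2}{1+P\|h_1\|^2}-P\sum_{k>1}\|h_k\|^4.
\]
Then $\|\Lambda(W)\|\ge2P\varphi/\|H\|$. If $\varphi>\max_{k>1}\|h_k\|^2$, then $W$ is, up to a phase, channel inversion on user $1$ alone.
\end{lemma}
\begin{proof}
Let $T_k=\sum_i|h_kw_i|^2$ and
\[
c_k=\frac1{1+T_k-|h_kw_k|^2}-\frac1{1+T_k}\in[0,P\|h_k\|^2].
\]
The derivative of $F$ with respect to $w_iw_i^*$ is
\[
B_i=\frac{h_i^*h_i}{1+T_i}-\sum_{k\ne i}c_kh_k^*h_k .
\]
The KKT conditions read $B_iw_i=\upsilon w_i$ for some $\upsilon\ge0$. We have $F(W,H)>0$, since otherwise a small change of $w_1$ would increase $F$. The derivative of $F(uW,H)=F(W,uH)$ at $u=1$ is therefore $2\sum_kc_k>0$. It follows that $\|W\|^2=P$, $\upsilon>0$ and $\ip{\Lambda(W)}H=2\upsilon P$.

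We claim that $B_1\preceq\upsilon I$. If $w_1\ne0$, this holds because $B_1$ has at most one positive eigenvalue. If $w_1=0$, replace it by $uv$ with $\|v\|=1$, and scale the other columns by $\sqrt{1-u^2/P}$. This changes $F$ by $u^2(v^*B_1v-\upsilon)+O(u^4)$, so the claim follows from local optimality.

Thus $\upsilon\ge\lambda_{\max}(B_1)\ge\varphi$, which proves the first statement. Under the extra hypothesis, $\lambda_{\max}(B_k)\le\|h_k\|^2<\upsilon$ for $k>1$. Hence $w_k=0$ and $c_k=0$ for these users, and $w_1$ is parallel to $h_1^*$.
\end{proof}

\subsection{One User Takes the Lead}
In this subsection the oracle is $0$-accurate, $\gamma>0$, and we work in the reduced process. Thus $p\le CS^{-\gamma}$ and $\alpha_0=\eta a^{-2}p$. Let $z_{t,k}$ be row $k$ of $z_t$, and let $\tau$ be the first time at which some row has norm at least $S^{2\delta}$.

\begin{lemma}\label{le:lead}
W.h.p., all rows of $z_\tau$ but one have norm at most $\log S$. The stopping time $\tau+1$ satisfies the hypothesis of Lemma~\ref{le:red}.
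\end{lemma}
\begin{proof}
Fix $z$ with $\|z\|\le CS^{2\delta}$, and let $X_k=\|z_k+N_k\|^2$. These variables are independent. Each $X_k/(2\nu)$ has a Gamma law of shape $M+J_k$, where $J_k$ is Poisson with mean $\|z_k\|^2/(2\nu)$. In particular, their densities are bounded.

Outside an event of superpolynomially small probability, $\|N\|\le S^{2\delta}$. By Lemma~\ref{le:local}, only the strongest user is then served, unless two of the $X_k$ are within $CpS^{8\delta}$ of each other. This has probability $O(pS^{8\delta})$. Using \eqref{eq:lip} on the exceptional events, we get
\[
\E\tilde\Lambda=p\,\nabla_z\E\max_kX_k+O(p^2S^{10\delta}).
\]
Let $\mathcal E$ be an independent exponential variable of mean $2\nu$. For Lipschitz $g$, differentiating the Poisson mixture and integrating by parts gives
\[
\frac{\partial\,\E g(X_k)}{\partial\|z_k\|^2}=\frac{\E[g(X_k+\mathcal E)-g(X_k)]}{2\nu}=\E g'(X_k+\mathcal E).
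\]
Define $q_k(z)=\Prb(X_k+\mathcal E>\max_{i\ne k}X_i)$. For $t<\tau$, the two displays and Lemma~\ref{le:static} give
\[
\E_t(z_{t+1,k}-z_{t,k})=2\alpha_0\big(q_k(z_t)z_{t,k}+O(S^{-\delta})\big).
\]
The bound \eqref{eq:second} also holds, by \eqref{eq:lip}.

Fix $\beta>0$. Suppose all initial row norms lie in $[\beta,1/\beta]$ and the largest, say that of user $1$, exceeds the others by a factor $e^{2\beta}$. The limiting probability of this event tends to one as $\beta\to0$. Stop at $\tau$, at time $K\alpha_0^{-1}\log S$, or when a row norm falls below $\beta/2$. Taylor expansion and Doob's inequality, as in the proof of Theorem~\ref{th:global}, show that w.h.p.
\begin{equation}\label{eq:log}
\log\|z_{t,k}\|=\log\|z_{0,k}\|+2\alpha_0\sum_{i<t}q_k(z_i)+o(1)
\end{equation}
uniformly up to that time. In particular, no row norm falls to $\beta/2$.

The function $q_k$ increases with $\|z_k\|$ and decreases with the other row norms, and $\sum_kq_k\ge1$. By symmetry, $q_1\ge\max\{q_k,1/K\}$ whenever row $1$ is the longest. Induction in \eqref{eq:log} now gives
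\[
\|z_{t,1}\|\ge e^\beta\max_{k>1}\|z_{t,k}\|,\qquad\|z_{t,1}\|\ge\tfrac\beta2e^{2\alpha_0t/K}.
\]
The second bound shows that the process stops at $\tau$.

For $k>1$, the event defining $q_k$ requires $\|N_1\|+\|N_k\|+\sqrt{\mathcal E}\ge(1-e^{-\beta})\|z_{t,1}\|$. Markov's inequality gives $q_k(z_t)\le C_\beta e^{-2\alpha_0t/K}$. By \eqref{eq:log}, $\|z_{\tau,k}\|\le C_\beta$. Finally, \eqref{eq:second} and Markov's inequality bound $V_{\tau+1}$ and the last increments as required. Let $\beta\to0$.
\end{proof}

Call the user with the long row of $z_\tau$ the \emph{leader}. The other users have influenced $\theta_{\tau+1}$, so it is not independent of their static channels. The next lemma shows that later iterations do not amplify this dependence.

\begin{lemma}\label{le:dec}
From $\proj_\Theta(\theta_{\tau+1})$, run \eqref{eq:alg} on the true channel with channel inversion on the leader alone. W.h.p., the mean channel of every other user has norm at most $S^{(1+\delta)/2}$ for the next $T_*$ blocks.
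\end{lemma}
\begin{proof}
By a union bound, it suffices to treat the case where user $1$ leads. Let $\A_1$ be the first row of the map $\A$, and let $\mathcal B$ be the event that the conclusion fails.

\emph{Reference starts.} Consider the laws
\[
Q_{y,v}:\quad\theta/a\sim\mathcal N(\A_1^*y/\sqrt S,\ vI),
\]
where $y\in\C^M$ has integer real coordinates and norm at most $2S^{2\delta}$, and $v\in[1,2]\cap S^{-1}\mathbb Z$. There are polynomially many such laws.

Regard $R$ as random again. From any of these starts, the whole run depends on $R$ only through its first row. Given the run, each other row of $\A\theta_t$ is Gaussian with covariance at most $2SI$. Thus $\mathcal B$ has probability at most $CT_*\exp(-cS^\delta)$. By Markov's inequality and a union bound, w.h.p.\ $R$ satisfies
\begin{equation}\label{eq:ref}
Q_{y,v}(\mathcal B\mid R)\le\exp(-S^{\delta/2})\quad\text{for all }(y,v).
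\end{equation}

\emph{The actual start.} Let $\mathcal F$ be generated by $R$, $z_0$, the variables $(\Xi_t,N_t,N_t')$ for $t<\tau$, and $(N_\tau,\chi_\tau)$. Given the other generators, $\chi_\tau$ is a linear measurement of $\Pi U_\tau$ plus independent Gaussian noise of comparable variance. By Lemmas~\ref{le:local} and \ref{le:lead}, its standard deviation is of order $\alpha_0S^{2\delta}$ w.h.p. Hence $S^{-2}\le|\chi_\tau|\le\alpha_0S^{3\delta}$ w.h.p.

Given $\mathcal F$, the vector $\Pi U_\tau$ is thus Gaussian, with mean of norm $O(S^\delta)$ and covariance between $c\Pi$ and $\Pi$. By \eqref{eq:rep} and Lemma~\ref{le:lead}, $\theta_{\tau+1}/a$ is conditionally Gaussian, and w.h.p.:
\begin{itemize}
\item its mean is within $C\log S$ of $\A_1^*z_{\tau,1}/\sqrt S$;
\item all but $2KM$ eigenvalues of its covariance equal $1+V_{\tau+1}\in[1,2]$;
\item the remaining eigenvalues lie in $[cS^{-4},1]$.
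\end{itemize}
Choose $(y,v)$ nearest to $(z_{\tau,1},1+V_{\tau+1})$. By the formula for the KL divergence between Gaussians, the divergence of this law from $Q_{y,v}$ is at most $C\log^2S$.

Data processing gives $\mathsf P(\mathcal B)\le(\mathrm{KL}(\mathsf P\|\mathsf Q)+\log2)/\log(1/\mathsf Q(\mathcal B))$ for any two laws $\mathsf P,\mathsf Q$. With \eqref{eq:ref}, we obtain $\Prb(\mathcal B\mid\mathcal F)\le CS^{-\delta/2}\log^2S$ w.h.p.
\end{proof}

\subsection{Proof of Theorem~\ref{th:collapse}}
\emph{The case $\varepsilon=0$.} By Lemmas~\ref{le:red} and \ref{le:lead}, we may use the reduced process until time $\tau+1$. During this period, w.h.p., $P\|H_t\|^2=o(1)$ and $f(\theta_t)=o(1)$. Say user $1$ leads.

From time $\tau+1$, consider the run in Lemma~\ref{le:dec}. Apply that lemma, Proposition~\ref{pr:climb}(a) with $j=1$, and the regularity of all blocks. W.h.p., up to $T_*$,
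\[
\|h_1\|\ge S^{1/2+\delta}/4,\qquad\max_{k>1}\|h_k\|\le2S^{(1+\delta)/2}.
\]
Since $\gamma>2\delta$, these bounds give $\varphi\ge cS^{1+2\delta}>\max_{k>1}\|h_k\|^2$. By Lemma~\ref{le:local}, the oracle also serves user $1$ alone, and it yields the same gradient. By induction, the two runs coincide. Bounding the other users' rates by their SNRs, we obtain
\[
f(\theta_t)\le\log(1+CPS^2)+CS^{\delta-\gamma}\le f^\star/M+C.
\]

\emph{The case $\varepsilon>0$.} Let $T=\min\{T_*,S^{-3}\varepsilon^{-2}\}$. We may assume $T\ge1$. We compare the laws of the sequence $(U_t,H_t,\xi_t)$, which determines the iterates, under the oracles $W^\star$ and $W$. Only the conditional law of $\xi_t$ differs.

Along the run with $W^\star$, w.h.p., $\|H_t\|\le CS$ and every user but the strongest has $P\|h_k\|^2=o(1)$. Lemma~\ref{le:local}, applied to the strongest user, then gives $\|\Lambda(W^\star)\|\ge cP\|H_t\|/(1+P\|H_t\|^2)$. By \eqref{eq:lip},
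\[
\frac{\|\Lambda(W)-\Lambda(W^\star)\|}{\|\Lambda(W^\star)\|}\le\rho:=C\varepsilon\sqrt P\,S^2=o(1).
\]

Given the past, $U_t$ and $H_t$, the matrix $\A_tU_t$ is Gaussian with independent rows. Its mean $m_t$ satisfies $\E_t\|m_t\|^2\le CS$. Let $B=\Diag(U_t)G$, and let $\Pi_t$ project onto the columns of $\Diag(\theta_t)G$. The row covariance lies between $\nu B^*(I-\Pi_t)B$ and $\nu B^*B$.

The matrix $\Pi_tB$ has at most $M^2$ Gaussian coordinates, each of variance $O(\log^2S)$. By this and Bernstein's inequality for $B^*B$, the covariance lies between $cSI$ and $CSI$ for all $t\le T_*$ w.h.p.

Stop when one of these high-probability bounds fails. Before then, the two conditional laws of $\xi_t$ are Gaussians with KL divergence at most $C\rho^2(1+\|m_t\|^2/S)$. The expected total is at most $CT\rho^2\le CS^{-\gamma}$. The two runs are therefore $o(1)$ apart in total variation up to time $T$, and the first case applies.\hfill$\square$

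\section{Conclusions}\label{sec:end}
In the large-surface Rician model of Assumption~\ref{ass}, iZoSGA with channel inversion learns a globally optimal configuration, up to a vanishing gap, from nearly the smallest possible number of blocks. The learned surface makes that precoder asymptotically optimal. This gives a rigorous instance of the compensation observed in \cite{src}. When the untuned links are below the noise, solving the second stage to global or local optimality forfeits all streams but one. The accuracy of an oracle therefore does not determine its value for training.

The results are asymptotic, and the exponent in $T_*$ has not been optimized. We have not treated unequal users, correlated scattering, varactor constraints, or initializations and step sizes outside (A4). Nor have we analyzed WMMSE with a fixed number of iterations, which need not be $\varepsilon$-accurate for small $\varepsilon$. The smallest oracle error that permits learning all $M$ streams in polynomial time remains unknown.

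\end{document}
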